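\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{pf}{{\it Proof:}}{ $\Box$\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Achieving Channel Capacity\\ via\\ Natural Type Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For communication over an unknown channel by i.i.d. random rateless codes, with common randomness and a noiseless acknowledgment, we show that the acknowledgment alone selects a nearly optimal generating distribution. Both terminals store the acknowledged codewords and erase them at random, with a hazard proportional to their length. The next generating distribution $Q(x)$ is drawn close to the type of what remains. There is no selection test, and no channel estimate is kept. For any causal channel which restarts with each block, and with false acknowledgments removed, the equilibrium density of $Q$ is exactly exponential in the mean rate achieved by $Q$, at every blocklength.

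For discrete memoryless channels, we show that the actual system, decoding errors included, attains a throughput within $\epsilon$ of capacity. This holds over every window of a prescribed number of blocks, polynomial in $1/\epsilon$ and the alphabet sizes, in which the channel moves by at most an inverse polynomial amount. The channel may have varied arbitrarily before the window. Applied to long padded super-letters, the same scheme approaches the capacity of every indecomposable finite-state channel.
\end{abstract}

\section{Introduction} \label{Intro}

Consider a transmitter and a receiver, connected by a discrete memoryless channel $P(y\,|\,x)$ which neither of them knows, and which may change from time to time. A random code achieves the capacity $C$ if it is generated with the right distribution $Q^*(x)$. We ask whether the code can arrive at this distribution by imitating its own past codewords, with no computation of $Q^*$ at either end.

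In lossy source coding, such a mechanism is known as {\em natural type selection} (NTS) \cite{ZamirRose01}. The type of the first codeword which matches the source becomes the next generating distribution. For long words this simulates the Blahut algorithm \cite{Blahut72} and leads to the rate-distortion function. The selection there is a by-product of ordinary encoding.

Tridenski and Zamir sought a channel counterpart, first in \cite{TZ15}, and then in \cite{TZ18}, which is our starting point. In \cite{TZ18} the decoder compares the joint type of each block with a threshold $T$ and reports the outcome by a dedicated bit. The types which pass are adopted. If $T<C$, and under conditions on the trajectory, the iterations lead to a distribution supporting all rates below $T$. The later version \cite{TZ20} bases the test on the margin of a channel-independent decoder. In both, the target is a preset rate and the analysis is in the limit of large blocklength. Moreover, until the target is reached, an update is a large deviation, so that the wait for it is exponential in the blocklength.

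In this work we remove the test, and let the {\em decoding time} do the selection. In a rateless code, a codeword with a favorable type is acknowledged slightly sooner than the others, and so it is shorter. If long codewords are forgotten faster than short ones, the remembered letters become biased towards $Q^*$. We show that this bias leads all the way to capacity.

Our first result is exact. In an idealized system without false acknowledgments, the equilibrium density of $Q$ is proportional to $e^{\beta R(Q)}$, where $R(Q)$ is the mean rate of a block and $\beta$ sets the size of the memory. This holds for any causal channel which restarts with each block. Our main result concerns the actual system, with $k$ nats per block and alphabet sizes $A$ and $B$. For $\beta\ge AB$ above an absolute constant and $k\geq\beta^8$, the throughput is at least
\begin{displaymath}
C\,-\,\frac{2A+6\log\beta+2}{\beta}
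\end{displaymath}
over any $k^3$ consecutive blocks in which the channel stays within $k^{-5}$ of a memoryless channel of capacity $C$. No condition is placed on the trajectory or on $Q^*$. The terminals also recover by themselves from the disagreement caused by a decoding error. We extend the result to a common message for many receivers, and, asymptotically in the length of a super-letter, to indecomposable finite-state channels.

That feedback makes the capacity of an unknown channel attainable is not new. Universal rateless decoding with a given input distribution is studied in \cite{TT06}, \cite{Eswaran}, \cite{YavasTan}. Lomnitz and Feder also adapt the input, for arbitrarily varying channels \cite{LF1} and for channels with fading memory \cite{LF2}. They estimate the channel, weight the inputs exponentially in the estimated mutual information, and use the feedback link to adapt the transmitter. What we add is that selection among codewords does this work by itself, and produces the exponential weighting on the way.

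Three ideas are borrowed. The bias of a sample mean under optional stopping is classical \cite{Whitehead}. Detailed balance for a population with exchangeable breeding and with lifetimes proportional to fitness is due to Watkins and Buttkewitz \cite{WB14} and to Lember and Watkins \cite{LW}. Our Proposition~\ref{propGibbs} is a version of it with a variable population. Bounding the time spent in a bad set by transporting that set along a direction of ascent is in the spirit of \cite{ZLC17}.

Section~\ref{Scheme} describes the scheme, and Section~\ref{Type} finds its equilibrium. The convergence theorems are proved in Section~\ref{Iterations}. Their assumptions and limitations are the subject of Section~\ref{Discussion}.

\section{Adaptation scheme} \label{Scheme}

Let the alphabets $\cal X$ and $\cal Y$ have $A\ge2$ and $B\geq 2$ letters. Logarithms are natural, and $r\triangleq\log A$. The scheme has three positive integer parameters: the message size $k$, the longest block $n$, and the memory parameter $\beta$. The channel is causal.

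Each block uses a fresh codebook of $\lceil e^k\rceil$ words of length $n$, generated i.i.d. with a distribution $Q$. The chosen word is sent letter by letter. We say that a codeword {\em passes} at time $t$ if its empirical mutual information with the output satisfies
\begin{equation} \label{eqPass}
t\,\hat I(x^t;y^t)\;\ge\;k+\gamma,\qquad \gamma\triangleq\sqrt k+(AB+1)\log(2n+2).
\end{equation}
At the first time $\tau\le n$ when some codeword passes, the decoder outputs the smallest passing index and sends an acknowledgment, which ends the block. Since $\hat I\le r$, always $\tau\ge k/r$. If no codeword passes, the block is abandoned after $n$ letters and the message is sent again. The {\em rate} of a block is $k/\tau$ if it is decoded correctly, and zero otherwise. Observe that the rule (\ref{eqPass}) does not involve $Q$.

Each terminal keeps a memory $\omega$, which is a multiset of words, initially empty. Let $N(x)$ be the number of occurrences of $x$ in all the stored words together. A block consists of four steps:
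\begin{center}
\begin{tabular}{c|l}
Step & Action at both terminals \\ \hline
1 & Pick uniformly among the stored letters and $\beta k$ blanks. \\
  & If a letter is picked, erase its whole word and repeat this step. \\ \hline
2 & Draw $Q$ with a density proportional to $\prod_x Q(x)^{N(x)}$. \\ \hline
3 & Communicate one block with a codebook generated by $Q$. \\ \hline
4 & If the block is acknowledged, store the first $\tau$ letters of the codeword.
\end{tabular}
\end{center}
The distribution in step 2 is Dirichlet, with mean proportional to $N(x)+1$. Thus $Q$ is a slightly perturbed type of the memory.

In step 4 the encoder stores the word it sent, and the decoder stores the word it decoded. These may differ, but their lengths agree. All random choices come from common randomness, independent of the messages and of the channel noise. In step 1 the letters are ordered by their time of transmission, so both ends always erase the words of the same blocks. For steps 2 and 3, the common randomness holds an independent pair ($Q$, codebook) for each block and each possible $\omega$. Each terminal uses the pair indexed by its own memory. Hence the two codebooks are equal if the memories agree, and independent otherwise.

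In the analysis we imagine that every output sequence is continued to length $n$. A {\em false alarm} is the event that a word of the decoder's codebook, other than the transmitted one, passes at some $t\le n$. When the memories differ, this refers to all the decoder's words.

\medskip
\begin{prop} \label{propFalse}
{\em For any channel and any past, the probability of a false alarm in a block is at most $e^{-\sqrt k}$.}
\end{prop}
\medskip

\begin{pf}
Given the decoder's $Q$, each word in question is i.i.d. and independent of the output. It has a given joint type $U$ with $y^t$ with probability at most $e^{-tD(U\|Q\times U_y)}\le e^{-tI(U)}$. A union over the words, times and types gives $2e^k\,n(n+1)^{AB}e^{-k-\gamma}\le e^{-\sqrt k}$.
\end{pf}

It is convenient to attach an artificial {\em clock} to the scheme. On this clock the blocks are instantaneous and occur at the points of a Poisson process of rate 1. A stored word $w$, of length $|w|$, is erased after an exponential time of mean $\beta k/|w|\le\beta r$. The order of the events is then exactly that of steps 1--4.

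\section{Equilibrium of the types} \label{Type}

Suppose that every block goes through the same causal law $W(y^n\,|\,x^n)$, independently of the past, and let only the transmitted word be allowed to pass. We call this the {\em ideal system} of $W$. Its two memories always agree.

For a word $w$ of length at most $n$, let $a(w)$ be the probability that a transmitted codeword beginning with $w$ passes for the first time at $|w|$. By causality, $a(w)$ depends neither on the rest of the codeword nor on $Q$. It satisfies
\begin{equation} \label{eqLink}
\sum_{t=1}^{n} a(x^t)\le1\;\;\;\forall\,x^n,\qquad\qquad a(w)=0\;\;\text{ if }\;\;k/|w|>r.
\end{equation}
With $Q(w)\triangleq\prod_iQ(w_i)$, the mean rate of a block is
\begin{displaymath}
R(Q)\;\triangleq\;\sum_wQ(w)\,a(w)\,\frac{k}{|w|}\;\in\;[0,r].
\end{displaymath}
Let $dQ$ denote the uniform probability measure on the simplex, and $\omega_w$ the multiplicity of $w$ in $\omega$.

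\medskip
\begin{prop} \label{propGibbs}
{\em In the ideal system, as the number of blocks grows, the pair $(Q,\omega)$ at step 2 converges in distribution. In the limit, $Q$ has the law
\begin{equation} \label{eqGibbs}
\nu(dQ)\;=\;\frac1\Gamma\,e^{\beta R(Q)}\,dQ,
\end{equation}
where $\Gamma$ is the normalizing constant. Given $Q$, the multiplicities $\omega_w$ are independent Poisson variables with means $c_wQ(w)$, where $c_w\triangleq\beta k\,a(w)/|w|$. On the clock, the memory is a reversible Markov chain whose stationary law is the marginal $\mu(\omega)$ of this limit.}
\end{prop}
\medskip

\begin{pf}
Let $M(\omega)\triangleq\int\prod_xQ(x)^{N(x)}dQ$. Since $\sum_wc_wQ(w)=\beta R(Q)$, the normalization of the Poisson variables cancels the exponential in (\ref{eqGibbs}). The stated joint law is therefore
\begin{displaymath}
\frac1\Gamma\prod_xQ(x)^{N(x)}\prod_w\frac{c_w^{\,\omega_w}}{\omega_w!}\;dQ.
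\end{displaymath}
Its conditional law of $Q$ given $\omega$ is that of step 2, and its marginal is
\begin{equation} \label{eqMu}
\mu(\omega)\;=\;\frac{M(\omega)}{\Gamma}\prod_w\frac{c_w^{\,\omega_w}}{\omega_w!}.
\end{equation}
On the clock, a word $w$ is added to $\omega$ with intensity
\begin{displaymath}
b(\omega,w)\;\triangleq\;\E\big[a(w)Q(w)\,\big|\,\omega\big]\;=\;a(w)\,\frac{M(\omega+w)}{M(\omega)},
\end{displaymath}
and it is erased from $\omega+w$ with intensity $(\omega_w+1)|w|/(\beta k)$. By (\ref{eqMu}),
\begin{displaymath}
\mu(\omega)\,b(\omega,w)\;=\;\mu(\omega+w)\,\frac{(\omega_w+1)|w|}{\beta k},
\end{displaymath}
which is detailed balance. Poisson arrivals see the stationary law \cite{Wolff}, so $\mu$ is also stationary for the memory observed at step 2. That chain is irreducible on the support of $\mu$, and aperiodic because the empty memory can follow itself. Hence it converges to $\mu$.
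\end{pf}

In equilibrium the mean number of stored letters is at most $\beta k$. The dependence of the lifetime on the length is essential. With a common mean lifetime $\beta$ for all words, the same proof replaces $R(Q)$ in (\ref{eqGibbs}) by the probability of acknowledgment, which does not distinguish between inputs that all finish in time.

The source of the selection can also be seen in a single block. Let $U_w$ be the type of $w$. Differentiating the polynomial $R(Q)$ gives
\begin{displaymath}
\sum_wQ(w)a(w)\big[U_w(x)-Q(x)\big]\;=\;\frac{Q(x)}{k}\bigg[\frac{\partial R}{\partial Q(x)}-\sum_{x'}Q(x')\frac{\partial R}{\partial Q(x')}\bigg].
\end{displaymath}
If $R$ is replaced by the mutual information $I(Q\circ P)$, the RHS becomes the linearization of a Blahut--Arimoto step for capacity \cite{Blahut72}, \cite{Arimoto72}, with step size $1/k$. We offer this only as an interpretation. The proofs below need no information about the derivatives of $R$.

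\section{Convergence of iterations} \label{Iterations}

We first bound the time which the ideal system spends on poor distributions. Let $\mu_Q$ be the Poisson law of $\omega$ given $Q$ in Proposition~\ref{propGibbs}, let $h^2(p,p')\triangleq\sum(\sqrt p-\sqrt{p'})^2$, and put $L\triangleq\beta k(1+\log n)$.

\medskip
\begin{lemma} \label{lemHel}
{\em For all $Q$ and $Q'$, $\;h^2(\mu_Q,\mu_{Q'})\le L\,h^2(Q,Q')$.}
\end{lemma}
\medskip

\begin{pf}
Let $v_t\triangleq\sum_{|w|=t}a(w)\big(\sqrt{Q(w)}-\sqrt{Q'(w)}\big)^2$. By (\ref{eqLink}), there is a stochastic map which sends $x^j$ to its prefix $x^t$ with probability $a(x^t)$, $t\le j$, and otherwise to a dummy symbol. Data processing and subadditivity of $h^2$ over products give $v_1+\dots+v_j\le j\,h^2(Q,Q')$. Therefore
\begin{displaymath}
h^2(\mu_Q,\mu_{Q'})\;\overset{(a)}{\le}\;\beta k\sum_{t=1}^n\frac{v_t}{t}\;\overset{(b)}{\le}\;\beta k\,h^2(Q,Q')\sum_{t=1}^n\frac1t\;\le\;L\,h^2(Q,Q'),
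\end{displaymath}
where\newline
(a) holds because, for Poisson vectors with means $\lambda$ and $\lambda'$, $h^2=2-2\exp\{-\frac12\sum(\sqrt\lambda-\sqrt{\lambda'})^2\}\le\sum(\sqrt\lambda-\sqrt{\lambda'})^2$;\newline
(b) is summation by parts.
\end{pf}

The next lemma needs concavity of $R$ only approximately, and only in the direction of one point $Q^*$. Write $Q_s\triangleq(1-s)Q+sQ^*$.

\medskip
\begin{lemma} \label{lemIdeal}
{\em Suppose that for some $Q^*$ and $C^*$
\begin{equation} \label{eqStar}
R(Q_s)\;\ge\;(1-s)R(Q)+sC^*-1/\beta,\qquad\forall\,Q,\;\;0\le s\le\tfrac12.
\end{equation}
For $u\ge0$, let ${\cal B}\triangleq\{Q:\,R(Q)<C^*-2(A+u)/\beta\}$. Start the ideal system from a memory $\omega^0$ with $\mu(\omega^0)>0$. Then the expected number of blocks with $Q\in\cal B$, up to clock time $H$, is at most}
\begin{displaymath}
6e^{-u}H\;+\;44\,\beta rL\,\log\frac1{\mu(\omega^0)}.
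\end{displaymath}
\end{lemma}
\medskip

\begin{pf}
Expectations refer to the equilibrium of Proposition~\ref{propGibbs}, and $\|\cdot\|$ is the norm of $L^2(\nu)$. For a bounded function $\varphi(\omega)$ define
\begin{displaymath}
{\cal E}(\varphi)\;\triangleq\;\sum_{\omega,\,w}\mu(\omega)\,b(\omega,w)\big[\varphi(\omega+w)-\varphi(\omega)\big]^2 .
\end{displaymath}
The main step is the inequality
\begin{equation} \label{eqFunctional}
\E\big[\varphi^2\,1_{\cal B}(Q)\big]\;\le\;6e^{-u}\,\E[\varphi^2]\,+\,175\,\beta rL\,{\cal E}(\varphi).
\end{equation}
Let $m(Q)$ and $\sigma^2(Q)$ be the mean and the variance of $\varphi$ under $\mu_Q$.

First, we move $\cal B$ towards $Q^*$. For $Q\in\cal B$ and $s\le\frac12$, (\ref{eqStar}) gives $\beta R(Q_s)\ge\beta R(Q)+2s(A+u)-1$. The map $Q\mapsto Q_s$ is one-to-one into the simplex, with Jacobian $(1-s)^{A-1}\ge e^{-2sA}$. Hence, for any $\psi\ge0$,
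\begin{equation} \label{eqTransport}
\int_{\cal B}\psi(Q_s)\,\nu(dQ)\;\le\;e^{1-2su}\int\psi\,d\nu.
\end{equation}

Secondly, we compare neighboring points. Suppose $h^2(\mu_Q,\mu_{Q'})\le\frac13$. Let $d=|m(Q)-m(Q')|$, and let $c$ be the midpoint of the two means. By the Cauchy--Schwarz inequality,
\begin{displaymath}
d^2=\Big[\sum_\omega(\varphi-c)(\mu_Q-\mu_{Q'})\Big]^2\le\frac13\sum_\omega(\varphi-c)^2\big(\sqrt{\mu_Q}+\sqrt{\mu_{Q'}}\big)^2\le\frac23\Big[\sigma^2(Q)+\sigma^2(Q')+\frac{d^2}{2}\Big],
\end{displaymath}
so that $d\le\sigma(Q)+\sigma(Q')$.

Now take $J=\lceil\sqrt{3L}\,\rceil$, so that $J^2\le8L$, and $s_j=j^2/(2J^2)$ for $j=0,\dots,J$. For $s,s'\le\frac12$, data processing from the coin which chooses between $Q$ and $Q^*$ gives
\begin{displaymath}
h^2(Q_s,Q_{s'})\;\le\;\big(\sqrt s-\sqrt{s'}\big)^2+\big(\sqrt{1-s}-\sqrt{1-s'}\big)^2\;\le\;2\big(\sqrt s-\sqrt{s'}\big)^2 .
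\end{displaymath}
For consecutive $s_j$ the RHS is $1/J^2$. By Lemma~\ref{lemHel}, consecutive points $Q_{s_j}$ are then neighbors in the above sense, and
\begin{displaymath}
|m(Q)|\;\le\;|m(Q_{1/2})|+\sum_{j=0}^{J-1}\big[\sigma(Q_{s_j})+\sigma(Q_{s_{j+1}})\big].
\end{displaymath}
Taking norms over $\cal B$ and applying (\ref{eqTransport}) to each term, we get $\|m1_{\cal B}\|\le e^{(1-u)/2}\|m\|+2J\sqrt e\,\|\sigma\|$. Consequently
\begin{displaymath}
\E\big[\varphi^21_{\cal B}(Q)\big]\;\le\;\|m1_{\cal B}\|^2+\|\sigma\|^2\;\le\;2e^{1-u}\|m\|^2+(8eJ^2+1)\|\sigma\|^2\;\le\;6e^{-u}\E[\varphi^2]+175L\|\sigma\|^2 .
\end{displaymath}
The Poincar\'e inequality for independent Poisson variables \cite[Ch.~18]{LastPenrose} states that
\begin{displaymath}
\sigma^2(Q)\;\le\;\sum_wc_wQ(w)\,\E\Big[\big(\varphi(\omega+w)-\varphi(\omega)\big)^2\,\Big|\,Q\Big].
\end{displaymath}
Since $c_w\le\beta r\,a(w)$ by (\ref{eqLink}), averaging over $Q$ gives $\|\sigma\|^2\le\beta r\,{\cal E}(\varphi)$. This proves (\ref{eqFunctional}).

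Finally, let $p_t$ be the law of the memory at clock time $t$, and let $F_t=p_t/\mu$. By stationarity, $F_t\le1/\mu(\omega^0)$. Detailed balance and the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ give
\begin{displaymath}
-\frac{d}{dt}D(p_t\|\mu)\;=\;\sum_{\omega,\,w}\mu(\omega)b(\omega,w)\big[F_t(\omega+w)-F_t(\omega)\big]\log\frac{F_t(\omega+w)}{F_t(\omega)}\;\ge\;4\,{\cal E}\big(\sqrt{F_t}\big),
\end{displaymath}
and thus
\begin{equation} \label{eqEntropy}
\int_0^H{\cal E}\big(\sqrt{F_t}\big)\,dt\;\le\;\frac14\log\frac1{\mu(\omega^0)}.
\end{equation}
To justify the termwise differentiation, apply it to $F_t+\delta$, which is bounded away from zero and infinity, and note that the total jump intensity has a finite mean under $\mu$. Then let $\delta\searrow0$ and use Fatou's lemma.

At time $t$, blocks with $Q\in\cal B$ occur with mean intensity $\E[F_t\,1_{\cal B}(Q)]$. It remains to integrate (\ref{eqFunctional}) with $\varphi=\sqrt{F_t}$, using $\E[F_t]=1$ and (\ref{eqEntropy}).
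\end{pf}

So far the parameters were arbitrary. From here on we assume
\begin{equation} \label{eqParameters}
\beta\ge\max\{AB,\,\beta_0\},\qquad k\ge\beta^8,\qquad n=16\beta k,
\end{equation}
where $\beta_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute too. In particular, $r\le\log\beta$ and $r\le\gamma\le2\sqrt k$.

Next we relate $R(Q)$ to the mutual information, treating channels with and without memory together. Call a finite-state channel $P(y,z'\,|\,x,z)$ {\em $\kappa$-forgetful} if the laws of the next state $z'$, for any two pairs $(x,z)$, are within $\kappa$ of each other in total variation. We always take $\kappa\le\frac12$. Under an i.i.d. input $Q$, the state has a unique stationary law $\theta_Q$. Define
\begin{displaymath}
P_\theta(y\,|\,x)\triangleq\sum_z\theta(z)P(y\,|\,x,z),\qquad G(Q)\triangleq I(Q\circ P_{\theta_Q}).
\end{displaymath}
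A memoryless channel is $0$-forgetful, with $G(Q)=I(Q\circ P)$.

\medskip
\begin{lemma} \label{lemRate}
{\em Let $W$ be a $\kappa$-forgetful channel with any fixed law of the initial state, and let $f$ be the rate of a block of its ideal system, generated by $Q$. Then}
\begin{displaymath}
\Pr\Big\{|f-G(Q)|>\frac1{4\beta}\Big\}\le e^{-\sqrt k},\qquad\quad|R(Q)-G(Q)|\le\frac1{3\beta}.
\end{displaymath}
\end{lemma}
\medskip

\begin{pf}
Fix $S\subseteq{\cal X}\times{\cal Y}$ and count the times $i\le t$ with $(x_i,y_i)\in S$. The influence of a state on the state $j$ steps later is at most $\kappa^j$ in total variation. Hence the mean of the count is within $\sum_{j\ge0}\kappa^j\le2$ of $t\,(Q\circ P_{\theta_Q})(S)$. For the same reason, the Doob martingale of the count, which reveals one input, output and state at a time, has increments bounded by 3.

Apply Azuma's inequality, with a union over $S$ and over $k/r\le t\le n$. Except with probability
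\begin{displaymath}
n\,2^{AB}\exp\big\{-k^{3/5}/(18r)\big\}\;\le\;e^{-\sqrt k},
\end{displaymath}
all these joint types are within $\delta=2k^{-1/5}\le2\beta^{-8/5}$ of $Q\circ P_{\theta_Q}$ in total variation. Each of the three entropies in the mutual information then moves by at most $\delta\log(AB)+h_{\rm b}(\delta)$, where $h_{\rm b}$ is the binary entropy. So
\begin{displaymath}
|\hat I(x^t;y^t)-G(Q)|\;\le\;\xi\triangleq\frac1{16\beta},\qquad k/r\le t\le n.
\end{displaymath}

Suppose the word first passes at $\tau\le n$. Then $f\le\hat I(x^\tau;y^\tau)\le G+\xi$. Also $\tau-1\ge k/r$, because $\gamma\ge r$, and the word did not pass at $\tau-1$. Thus $\tau(G-\xi)<k+\gamma+r$, which gives $G-\xi<f+r(\gamma+r)/k\le f+\xi$. If the word never passes, then $f=0$ and $n(G-\xi)<2k$, so that $G<3\xi$. In both cases $|f-G|\le3\xi<1/(4\beta)$. The second claim follows because $f$ and $G$ lie in $[0,r]$.
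\end{pf}

We now return to the actual system. Define the {\em throughput} of a set of blocks as $k$ times the expected number of those decoded correctly, divided by the expected number of channel uses spent on the whole set.

\medskip
\begin{lemma} \label{lemActual}
{\em Let $W$ be as in Lemma~\ref{lemRate}, and suppose that for some $Q^*$ and $C^*\le r$
\begin{equation} \label{eqStarG}
G(Q_s)\;\ge\;(1-s)G(Q)+sC^*-\frac1{3\beta},\qquad\forall\,Q,\;\;0\le s\le\tfrac12.
\end{equation}
Consider $H=k^3$ consecutive blocks of the actual system. Suppose that in each of them, given the past and the codeword, the law of $y^n$ is within $nk^{-5}$ of $W$ in total variation. Then, for every $u\ge0$, the expected fraction of these blocks with a rate below $C^*-(2A+2u+1)/\beta$ is at most $6e^{-u}+k^{-1/3}$. Their throughput is at least $C^*-(2A+6\log\beta+2)/\beta$.}
\end{lemma}
\medskip

\begin{pf}
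By Lemma~\ref{lemRate}, (\ref{eqStarG}) implies (\ref{eqStar}). Set the clock to zero just after the last block preceding the window, and call the words stored at that moment {\em old}. We may assume that the channel equals $W$ after the window.

In each block, couple the actual output with a {\em reference} output, produced by $W$ from the transmitted codeword. Call the block {\em irregular} if one of the following occurs:
\begin{itemize}
\item the two outputs differ;
\item there is a false alarm;
\item with the reference output, $|f-G(Q)|>1/(4\beta)$, where $Q$ is the encoder's distribution;
\item with the reference output, the codeword first passes at a prefix $w$ with $a(w)<e^{-k}$.
\end{itemize}
By Proposition~\ref{propFalse} and Lemma~\ref{lemRate}, given the past, this has probability at most $nk^{-5}+2e^{-\sqrt k}+ne^{-k}\le k^{-7/2}$. Hence an irregular block occurs before clock time $H$ with probability at most $k^{-1/2}$.

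Observe that a regular block never stores different words at the two ends. If the memories agree, only the transmitted word can pass. If they differ, no word passes and nothing is stored.

Every lifetime is dominated by an exponential variable of mean $\beta r$, independent of the Poisson clock. The word of the $j$-th block before the last one is therefore still stored at time zero with probability at most $(\beta r/(1+\beta r))^j$. So the expected number of old words is at most $1+\beta r$, and one of them survives until time $k$ with probability at most $(1+\beta r)e^{-k/(\beta r)}\le k^{-1/2}$.

Let $\cal A$ be the event that no old word survives until time $k$, and that all the blocks in $(0,k]$ are regular. On $\cal A$, both terminals hold the same memory $\omega^0$ at time $k$. The number of its words is at most $V$, where $V$ is a Poisson variable of mean at most $\beta r$, and each word has $c_w\ge e^{-k}/16$. If $\omega^0$ has $N\le nV$ letters, then $1/M(\omega^0)$ is the number of types of length $N$ times the size of one type class, so $M(\omega^0)\ge A^{-2N}$. Using also $\Gamma\le e^{\beta r}$ and $V!\le e^{V^2}$ in (\ref{eqMu}), we obtain
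\begin{displaymath}
\E\bigg[1_{\cal A}\log\frac1{\mu(\omega^0)}\bigg]\;\le\;\E\big[\beta r+2rnV+(k+3)V+V^2\big]\;=\;O(\beta^2r^2k).
\end{displaymath}

On $\cal A$, run the ideal system of $W$ from $\omega^0$, with the same randomness and with the reference outputs. It coincides with the actual system until the first irregular block, after which we continue it independently. While they coincide, a regular block with $Q\notin\cal B$ has a rate of at least
\begin{displaymath}
G(Q)-\frac1{4\beta}\;\ge\;R(Q)-\frac7{12\beta}\;\ge\;C^*-\frac{2A+2u+1}{\beta}.
\end{displaymath}
The expected number of blocks in the window with a lower rate is therefore at most
\begin{displaymath}
\underbrace{k}_{(a)}\;+\;\underbrace{\sqrt H}_{(b)}\;+\;\underbrace{2k^{-1/2}H}_{(c)}\;+\;\underbrace{6e^{-u}H+O(\beta^4k^2\log^4k)}_{(d)},
\end{displaymath}
where\newline
(a) counts the blocks before clock time $k$;\newline
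(b) counts the blocks of the window after clock time $H$, since a Poisson variable of mean $H$ has standard deviation $\sqrt H$;\newline
(c) covers an irregular block or a surviving old word;\newline
(d) is Lemma~\ref{lemIdeal}.\newline
Since $\beta^4\le\sqrt k$, division by $H=k^3$ gives the first claim.

For the second, take $u=3\log\beta$. The fraction above is then at most $\zeta=7\beta^{-8/3}$. Put $C'=C^*-(2A+6\log\beta+1)/\beta$, and assume $C'>0$, as otherwise there is nothing to prove. A block with a rate of at least $C'$ lasts at most $k/C'$ uses, and any other block lasts at most $n$. The throughput is thus at least
\begin{displaymath}
\frac{(1-\zeta)k}{k/C'+\zeta n}\;\ge\;C'-\zeta r(1+16\beta r)\;\ge\;C'-\frac1\beta.
\end{displaymath}
\end{pf}

We can now state the main result.

\medskip
\begin{thm} \label{thmDMC}
{\em Let the parameters satisfy (\ref{eqParameters}), and let block $l$ be sent through a discrete memoryless channel $P_l$, where $P_1,P_2,\dots$ is an arbitrary fixed sequence. Then each block is decoded wrongly with probability at most $e^{-\sqrt k}$.

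Consider any $k^3$ consecutive blocks in which every row of $P_l$ is within $k^{-5}$, in total variation, of the corresponding row of a channel $P$ with capacity $C$. For every $u\ge0$, the expected fraction of these blocks with a rate below $C-(2A+2u+1)/\beta$ is at most $6e^{-u}+k^{-1/3}$. Their throughput is at least}
\begin{equation} \label{eqMain}
C\,-\,\frac{2A+6\log\beta+2}{\beta}.
\end{equation}
\end{thm}
\medskip

\begin{pf}
A wrong decision requires a false alarm, so the first claim is Proposition~\ref{propFalse}. Let $W$ be $n$ uses of $P$. In the window, the law of each output block is within $nk^{-5}$ of $W$. The function $G(Q)=I(Q\circ P)$ is concave, so (\ref{eqStarG}) holds with a capacity-achieving $Q^*$ and $C^*=C$. Now apply Lemma~\ref{lemActual}.
\end{pf}

For a gap $\epsilon\le\frac12$, it suffices to take $\beta=O\big(AB+(A+\log\frac1\epsilon)/\epsilon\big)$ and $k=\beta^8$. Both the blocklength and the window are then polynomial in $A$, $B$ and $1/\epsilon$. If the rows of $P_l$ move by at most $k^{-8}$ per block, the theorem applies to every window, with $P$ the channel at its beginning.

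The same mechanism works when no single terminal observes all the channels.

\medskip
\begin{cor} \label{corMulticast}
{\em Let a common message be sent to at most $e^{\sqrt k/2}$ receivers, through fixed memoryless channels $P^{(j)}$, with parameters as in (\ref{eqParameters}). Acknowledge a block once all the decoders have stopped. Let every terminal observe this time $\tau$ and store the first $\tau$ letters of its own codeword. Count a block as correct if all the decoders are correct. Then the throughput of any $k^3$ consecutive blocks is at least (\ref{eqMain}), with $C=\max_Q\min_jI(Q\circ P^{(j)})$.}
\end{cor}
\medskip

\begin{pf}
Let $a(w)$ be the probability that the latest of the first passing times is $|w|$. It satisfies (\ref{eqLink}), which is all that Proposition~\ref{propGibbs} and Lemmas~\ref{lemHel} and \ref{lemIdeal} use. The rate of an ideal block is the minimum of the individual rates. So Lemma~\ref{lemRate} holds for the concave function $G(Q)=\min_jI(Q\circ P^{(j)})$, with exceptional probability $e^{-\sqrt k/2}$. A false alarm at some decoder also has probability at most $e^{-\sqrt k/2}$. Without a false alarm, a block is acknowledged only if every memory agrees with the encoder's, and then all the terminals store the same word. The proof of Lemma~\ref{lemActual} now applies as it stands.
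\end{pf}

Finally, consider a finite-state channel with alphabets ${\cal X}_0$ and ${\cal Y}_0$, each of at least two letters, and states $\cal Z$. It is {\em indecomposable} if the influence of the initial state on the law of the $t$-th state tends to zero, uniformly in the input sequence. Its capacity is then \cite[Secs.~4.6, 5.9]{Gallager}
\begin{displaymath}
C=\lim_{q\to\infty}C_q,\qquad C_q\triangleq\frac1q\max_Q\min_{z}I(X^q;Y^q\,|\,\text{initial state }z).
\end{displaymath}
Let a {\em pad} be $g=\lceil\sqrt q\,\rceil$ copies of a fixed input letter. A super-letter consists of $q$ free letters followed by a pad, whose outputs are ignored. We run the scheme on ${\cal X}={\cal X}_0^q$ and ${\cal Y}={\cal Y}_0^q$, with $\beta=AB$, $k=\beta^8$ and $n=16\beta k$, and send $\lceil\sqrt k\,\rceil$ pads before each block. This scheme depends only on $q$ and the alphabets.

\medskip
\begin{thm} \label{thmFSC}
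{\em For every indecomposable finite-state channel, every $\epsilon>0$, and all sufficiently large $q$, the throughput of any $k^3$ consecutive blocks is at least $C-\epsilon$ nats per use of the original channel, pads included. Each block is decoded wrongly with probability at most $e^{-\sqrt k}$.}
\end{thm}
\medskip

\begin{pf}
Let $\kappa$ be the largest total variation distance between two rows of the state transition matrix of a pad. By indecomposability, $\kappa\to0$ as $q\to\infty$. The law of the state after a super-letter is a mixture of these rows, so the channel of super-letters is $\kappa$-forgetful. Let $W$ be this channel, started from the stationary law of the pad. Whatever the past, the actual state at the start of a block has a law within $\kappa^{\sqrt k}\le nk^{-5}$ of that one. To use Lemma~\ref{lemActual}, it remains to verify (\ref{eqStarG}).

Let $Q^*$ achieve $C_q$. Revealing the initial state adds at most $\log|{\cal Z}|$ to the mutual information, so
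\begin{displaymath}
I(Q^*\circ P_\theta)\;\ge\;I^*\triangleq qC_q-\log|{\cal Z}|,\qquad\forall\,\theta.
\end{displaymath}
Let $d$ be the total variation distance between $\theta_Q$ and $\theta_{Q_s}$. The laws $Q\times\theta_Q$ and $Q_s\times\theta_{Q_s}$ are within $s+d$ of each other, and one transition contracts this distance by $\kappa$. Hence $d\le\kappa(s+d)$, and $d\le2\kappa s$.

Write $\theta_Q=(1-d)\theta^0+d\,\theta^1$ and $\theta_{Q_s}=(1-d)\theta^0+d\,\theta^2$, with probability vectors $\theta^0,\theta^1,\theta^2$. Then
\begin{align*}
G(Q_s)\;&\overset{(a)}{\ge}\;(1-d)\,I(Q_s\circ P_{\theta^0})-h_{\rm b}(d)\\
&\overset{(b)}{\ge}\;I(Q_s\circ P_{\theta_Q})-dr-h_{\rm b}(d)\\
&\overset{(c)}{\ge}\;(1-s)G(Q)+sI^*-2\kappa s\big(r+\log(6\beta)\big)-\frac1{3\beta},
\end{align*}
where\newline
(a) holds because revealing the component of the mixture adds at most $h_{\rm b}(d)$;\newline
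(b) holds by convexity of the mutual information in the channel;\newline
(c) holds by concavity in the input, and by $h_{\rm b}(d)\le d\log\frac1p+\log\frac1{1-p}$ with $p=1/(6\beta)$.

Thus (\ref{eqStarG}) holds with $C^*=I^*-2\kappa(r+\log(6\beta))$. Since $r$ and $\log\beta$ are proportional to $q$, we have $C^*/q\to C$. By Lemma~\ref{lemActual}, the throughput is at least $C^*-2$ nats per super-letter. A block has at least $k/r\ge\lceil\sqrt k\,\rceil$ super-letters, so each super-letter accounts for at most $q+2g$ channel uses. The claim follows from $(C^*-2)/(q+2g)\to C$. The error bound is again Proposition~\ref{propFalse}.
\end{pf}

\section{Discussion} \label{Discussion}

The aim in \cite{TZ18} was to sustain a given rate over a slowly changing channel. Theorem~\ref{thmDMC} does this for all rates up to a small distance from capacity at once, in all but a small expected fraction of the blocks. It needs neither a good initial distribution nor a bound on past changes of the channel. After an abrupt change or a decoding error, the misleading words are simply erased in due course.

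The order $A/\beta$ of the gap is the true one for this scheme. By (\ref{eqGibbs}) and Lemma~\ref{lemRate}, the equilibrium density is within a factor $e^{2/3}$ of the normalized $e^{\beta I(Q\circ P)}$. Suppose the rows of $P$ are linearly independent and $Q^*$ is strictly positive. Laplace's method then shows that, under the latter density, the mean of $C-I(Q\circ P)$ is asymptotic to $(A-1)/(2\beta)$ as $\beta\to\infty$.

On the other hand, we have not tried to optimize the exponents in (\ref{eqParameters}), the window $k^3$, or the drift $k^{-8}$, and they are far from practical. For the ideal system, started from an empty memory, $\mu(\varnothing)\ge e^{-\beta r}$, and Lemma~\ref{lemIdeal} already gives a transient of $O(\beta^3r^2k\log n)$ blocks. In Theorem~\ref{thmFSC} the required $q$ depends on the channel, and the window is exponential in $q$. The bounds count blocks and channel uses only. As usual with random codes, decoding takes a time exponential in $k$.

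Our model differs from that of \cite{TZ18} in two respects. The blocks have a variable length, so the timing of the acknowledgment carries up to $\log(n+1)$ nats rather than one bit, although the decoder uses it only to end the block. Also, the terminals remember several codewords, about $\beta C$ of them, rather than the last one alone. We further rely on common randomness and on a noiseless acknowledgment, which keeps the erasures synchronized. Whether the selection survives noisy acknowledgments, and how fast a drift it can follow, are questions which we leave open.

\end{document}
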